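# On the exact limits of the mediational interpretation of the separable indirect effect

Claude

*Autonomous unpublished manuscript*

**Abstract:** The separable indirect effect (SIE) is identified under assumptions that experiments can falsify. Chen and Lin showed that it satisfies the mediation null criterion when the exposure components are isolated in every individual, but not when they are isolated only at the population level. This article sharpens both statements. For a bounded outcome, we find the largest possible SIE as an explicit function of two proportions: the individuals with a mediating pathway, and the individuals who violate isolation. We then give, for every observed distribution, the sharp lower bound on the first proportion. As a result, the distributions at which the criterion fails are characterized by a pair of likelihood-ratio inequalities. For finite mediators, we also characterize compatibility with the conditions behind Miles's two stricter criteria, and extend the lower bound to intermediate confounders and repeatedly measured mediators.

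# 1. INTRODUCTION

Mediation analysis asks how much of the effect of an exposure is transmitted by an intermediate variable. The natural indirect effect (NIE) [1, 2] averages individual indirect effects, but its identification relies on cross-world assumptions. The interventional indirect effect (IIE) [3] and the separable indirect effect (SIE) [4, 5] avoid those assumptions, at a cost in interpretation. Miles [6] proposed that an indirect effect measure should vanish when mediation occurs in no individual, and showed that the IIE fails this requirement. Chen and Lin [7] examined the SIE. Their Theorem 1 states that it meets the requirement under individual-level isolation. Their Theorem 2 states that it fails under the population-level model that suffices for identification. They left open the search for assumptions that balance interpretability and falsifiability.

These theorems do not say how large the failure can be or where it occurs, and related work gives only partial information. Yu, Ge, and Elwert [8] described a population without mediation whose IIE is $1/4$. Robins and Richardson [4] and Miles et al. [9] bounded natural effects without cross-world independence, and Levis and Bonvini [10] obtained sharp bounds on path-specific and separable effects under intermediate confounding. Those bounds concern averages, which can vanish through cancellation. At the individual level, Tofighi [11] bounded a tie-adjusted probability of a favourable indirect effect under cross-world independence and specified departures from it. Kwon and Roth [12] derived sharp testable implications of the opposite hypothesis, full mediation.

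This article answers two questions. (a) How large can the SIE be when few or no individuals have a mediating pathway? (b) Which observed distributions are compatible with no individual having one? Section 2 answers both in the absence of intermediate confounders. Section 3 answers (b) with intermediate confounders and a repeatedly measured mediator. Section 4 describes how to use the results, and Section 5 discusses their limits. All proofs are in the Supplementary Material following the references.

# 2. MEDIATIONAL INTERPRETATION WITHOUT INTERMEDIATE CONFOUNDERS

## 2.1 Notations and review of the separable effect model

Let $P$ be the distribution of baseline confounders $C$, a binary exposure $A$, a mediator $M\in\Omega_M\subseteq\mathbb R^d$, and a real integrable outcome $Y$. We suppress $C$ in conditional quantities. Given $A=a$ and $C$, the mediator has density $p_a(m)$ with respect to a $\sigma$-finite measure $\mu$ of full support, and $p_a(B)=\int_Bp_a\,d\mu$. Given also $M=m$, the outcome has distribution function $F_a(y|m)$ and density $f_a(y|m)$ with respect to a $\sigma$-finite measure $\nu$.

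We assume positivity: $0<P(A=1|C)<1$ and $p_a(m)>0$. We also assume that $f_a(y|m)$ is continuous in $m$, which is no restriction for a discrete mediator. Densities and counterfactual processes are jointly measurable, and probability spaces are complete.

The exposure has two components, $A_Y$ and $A_M$, both equal to $A$ in the observed data. Each arm $z=(a_Y,a_M)\in\{0,1\}^2$ has a counterfactual mediator $M(z)$, a *response curve* $m\mapsto Y(z,m)$, and an outcome $Y_S(z)=Y(z,M(z))$. We abbreviate $M(a,a)$ as $M(a)$ and $Y(a,a,m)$ as $Y(a,m)$. Consistency gives $M=M(A)$ and $Y=Y(A,M)$.

A *model for* $P$ is a counterfactual distribution with observed distribution $P$ that satisfies the population-level finest fully randomized causally interpretable structured tree graph (population FFRCISTG) [5, 7]:

**Assumption 1.** For each $z$ and $m$, the variables $A$, $M(z)$, and $Y(z,m)$ are mutually independent given $C$.

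**Assumption 2.** Given $C$, the variable $Y(z,m)$ has density $f_{a_Y}(\cdot|m)$, and $(M(z),Y_S(z))$ has density $p_{a_M}(m)f_{a_Y}(y|m)$.

Assumption 2 is the distributional form of the dismissible component assumptions. It identifies $\text{SIE}\equiv E\{Y_S(1,1)-Y_S(1,0)\}$ as

**Formula 1.**
$$\text{SIE}=E\left[\int E(Y|A=1,M=m,C)\{p_1(m)-p_0(m)\}\,d\mu(m)\right].$$

The two individual-level isolation assumptions (Assumptions 6 and 7 in [7]) are not imposed unless stated:

**Assumption 3.** $Y(a_Y,0,m)=Y(a_Y,1,m)$ for all $a_Y$ and $m$.

**Assumption 4.** $M(0,a_M)=M(1,a_M)$ for all $a_M$.

Let $\varepsilon$ be the proportion of individuals for whom at least one of these equalities fails.

## 2.2 Review of the mediation null criterion

An individual has a *mediating pathway* if $M(0)\ne M(1)$ and at least one of the curves $Y(0,\cdot)$ and $Y(1,\cdot)$ is nonconstant. Let $\rho$ be the proportion of such individuals. The mediation null condition of [7], which is the sharper null of [6], is $\rho=0$.

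**Definition (mediation null criterion).** *A measure satisfies the criterion over a class of models if it equals zero in every model of the class with $\rho=0$.*

This condition involves only the two arms with $a_Y=a_M$. One might instead require the pathway to be absent under separate interventions on the components as well. We therefore let $\rho_S\ge\rho$ be the proportion of individuals for whom the four values $M(z)$ are not all equal and at least one of the four curves is nonconstant.

## 2.3 How large can the separable indirect effect be without mediation?

Define

**Formula 2.**
$$\Phi(\rho,\varepsilon)=\min\left\{\rho+\varepsilon,\ \ \frac{(\sqrt{4+12\rho+6\varepsilon}-1)^2}{9},\ \ \frac{(1+\rho)^2}{4}\right\}.$$

> **Theorem 1.** *Suppose that outcomes lie in $[0,1]$ and there are no baseline confounders. Every model satisfies $|\mathrm{SIE}|\le\Phi(\rho,\varepsilon)$. For every $(\rho_0,\varepsilon_0)\in[0,1]^2$, the supremum of $|\mathrm{SIE}|$ over all $P$ and all models with $\rho\le\rho_0$ and $\varepsilon\le\varepsilon_0$ equals $\Phi(\rho_0,\varepsilon_0)$. The supremum is unchanged if $M$ and $Y$ are binary and Assumption 4 holds.*

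Supplementary Material A contains the proof. With baseline confounders, the bound holds within each stratum and can be averaged. Under the mediation null condition it becomes

$$\Phi(0,\varepsilon)=\begin{cases}\varepsilon,&0\le\varepsilon\le3-2\sqrt2,\\ (\sqrt{4+6\varepsilon}-1)^2/9,&3-2\sqrt2\le\varepsilon\le3/8,\\ 1/4,&3/8\le\varepsilon\le1.\end{cases}$$

Within this model, Theorems 1 and 2 of [7] correspond to $\Phi(0,0)=0$ and $\Phi(0,1)>0$. Theorem 1 determines every case between them. Up to about $0.172$, each percentage point of individuals violating isolation can add a full percentage point to an SIE that reflects no mediation. However, no violation can raise such an SIE above one quarter of the outcome range.

## 2.4 At which distributions does the criterion fail?

Theorem 1 is a worst case over observed distributions. We now fix $P$ and allow unbounded outcomes. Define

$$t_a=1-\int\inf_m f_a(y|m)\,d\nu(y).$$

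The integral is the Doeblin coefficient of the outcome distributions [13]. For a binary outcome, $t_a$ is the range of $P(Y=1|A=a,M=m,C)$ over $m$. Write $x_+=\max(x,0)$.

> **Theorem 2.** *(a) The minimum of $\rho$ over all models for $P$ is attained and equals*
>
> **Formula 3.**
> $$E\left[\max_{a\in\{0,1\}}\int\{t_a\,p_a(m)-p_{1-a}(m)\}_+\,d\mu(m)\right].$$
>
> *It is unchanged if either one of Assumptions 3 and 4 is imposed.*
>
> *(b) The minimum of $\rho_S$ is Formula 3 with $t_a$ replaced by $\max(t_0,t_1)$, and it is attained under Assumption 4. For outcomes in $[0,1]$, the maximum of $|\mathrm{SIE}|$ over all $P$ and all models with $\rho_S=0$ is $3-2\sqrt2$.*

Supplementary Material B contains the proof. The reason for the lower bound is as follows. Among individuals with $M(a)=m$, at least a fraction $t_a$ have a nonconstant curve. Unless they have a mediating pathway, they must also have $M(1-a)=m$, and only mass $p_{1-a}(m)$ is available for them. The theorem shows that there is no other obstruction.

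> **Corollary 1.** *A model for $P$ satisfying the mediation null condition exists if and only if, for almost every $C$ and $m$,*
>
> **Formula 4.**
> $$t_1\,p_1(m)\le p_0(m)\qquad\text{and}\qquad t_0\,p_0(m)\le p_1(m).$$
>
> *Hence the SIE satisfies the criterion over the models for a class of observed distributions if and only if Formula 1 vanishes at every member of the class satisfying Formula 4.*

When $M$ and $Y$ are both binary, the necessity of Formula 4 also follows from the bounds of Robins and Richardson [4]. Corollary 1 adds sufficiency and covers general mediators and outcomes.

The corollary also lists every restriction on the observed distribution that restores the criterion. For example, suppose that $M$ is real with unbounded support, and that $Y$ given $A=1$, $M=m$, and $C$ is normal with mean $\alpha(C)+\beta(C)m$ and variance $\sigma^2(C)$. Where $\beta(C)\neq0$, we have $t_1=1$, so Formula 4 forces $p_1=p_0$. Where $\beta(C)=0$, the stratum contributes nothing to Formula 1. The SIE therefore satisfies the criterion under this falsifiable regression model, without any cross-world assumption.

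## 2.5 The two stricter criteria

Miles [6] also considered the sharp null and mediational monotonicity. Both have the form

$$Y(a,M(1-a))\ \bowtie_a\ Y(a,M(a))\qquad\text{for }a=0,1,\tag{1}$$

where each $\bowtie_a$ is one of $=$, $\ge$, and $\le$. The sharp null takes both relations to be equality. Individual indirect effects are nonpositive in both arms when $\bowtie_1$ is $\ge$ and $\bowtie_0$ is $\le$.

Let $\Omega_M$ be finite. For $j\in\Omega_M$ and $S\subseteq\Omega_M$, with infima over $u\in[-\infty,\infty]$, define

$$r_{a,j}(S)=\begin{cases}\int\min\{f_a(y|j),\sum_{k\in S}f_a(y|k)\}\,d\nu(y),&\bowtie_a\text{ is }=,\\[2pt] \inf_u\left[F_a(u|j)+\sum_{k\in S}\{1-F_a(u|k)\}\right],&\bowtie_a\text{ is }\ge,\\[2pt] \inf_u\left[1-F_a(u|j)+\sum_{k\in S}F_a(u|k)\right],&\bowtie_a\text{ is }\le.\end{cases}$$

For $T\subseteq\Omega_M^2$, put

$$r_1(T)=\sum_jp_1(j)\,r_{1,j}(\{k:(j,k)\in T\}),\qquad r_0(T)=\sum_kp_0(k)\,r_{0,k}(\{j:(j,k)\in T\}).$$

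> **Theorem 3.** *For a finite mediator, the maximum probability of (1) over all models for $P$ is attained and equals*
>
> **Formula 5.**
> $$E\left[\min_{T\subseteq\Omega_M^2}\{r_1(T)+r_0(T^c)\}\right].$$
>
> *It is unchanged if either one of Assumptions 3 and 4 is imposed.*

Thus the SIE can be nonzero under the sharp null at $P$ exactly when Formula 1 is nonzero and Formula 5 equals one. The same formula with the order relations decides when the SIE can have the wrong sign under monotonicity.

The threshold expressions extend Makarov's bound [14] to several alternative outcomes. The proof, in Supplementary Material C, joins the two arms using Edmonds's polymatroid intersection theorem [15]. Shu and Li [16] have used flow and cut arguments for a different problem, bounding probabilities of causation.

# 3. MEDIATIONAL INTERPRETATION WITH INTERMEDIATE CONFOUNDERS

## 3.1 Notations for intermediate confounders and repeated mediators

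Separable effects are also used with mediators measured over time [17]. We therefore consider data $(C,A,L_1,M_1,\ldots,L_K,M_K,Y)$. The confounders $L_k$ and mediators $M_k$ take finitely many values, and every history has positive probability given $A$ and $C$. The setting of Section 3 of [7] has $K=1$.

A *history* $h$ assigns values to an initial segment of $(L_1,M_1,\ldots,L_K,M_K)$. Let $W_a(h)$ be the counterfactual value of the next variable when the exposure is set to $a$ and that segment is set to $h$. For a complete history, the next variable is $Y$. The FFRCISTG states:

**Assumption 5.** For each $a$ and each complete history, $A$ and the variables $W_a(h)$, with $h$ ranging over the initial segments of that history, are mutually independent given $C$.

Then $W_a(h)$ has the observed conditional law, written $p_a(\cdot|h)$ or $f_a(\cdot|h)$. Now $M(a)$ denotes the whole mediator trajectory, with law $p_a$. The variable $Y(a,m)$ is the outcome when the trajectory is set to $m$ and the confounders respond to that intervention. The definition of $\rho$ is unchanged.

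## 3.2 The sharp bound by backward recursion

Fix $a$ and a set $S$ of trajectories. Define functions $w_h(y)$ and $v_h^S(y)$ backwards as follows, where $hj$ is the history $h$ followed by the value $j$.

| Next variable | $w_h$ | $v_h^S$ |
|---|---|---|
| Outcome | $f_a(\cdot\mid h)$ | $w_h$ if the trajectory in $h$ lies in $S$, otherwise $0$ |
| Confounder | $\sum_l p_a(l\mid h)\,w_{hl}$ | $\sum_l p_a(l\mid h)\,v^S_{hl}$ |
| Mediator | $\min_j w_{hj}$ | $\sum_j p_a(j\mid h)\min(v^S_{hj},w_h)$ |

Let $b_a(S)=\int v^S_\emptyset\,d\nu$.

> **Theorem 4.** *Under Assumption 5, the minimum of $\rho$ over counterfactual distributions with observed distribution $P$ is attained and equals*
>
> **Formula 6.**
> $$E\left[\max_{a\in\{0,1\}}\max_S\{p_a(S)-p_{1-a}(S)-b_a(S)\}\right].$$

Supplementary Material D contains the proof. For $K=1$, let $t_a(l)$ be $t_a$ computed within $L_1=l$, and let $p_a(l,m)$ be the joint probability of $(L_1,M_1)$ given $A=a$ and $C$. The recursion gives $b_a(S)=\sum_{m\in S}\sum_l\{1-t_a(l)\}p_a(l,m)$. The mediation null condition is therefore compatible with $P$ exactly when, almost surely,

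$$\sum_l t_a(l)\,p_a(l,m)\le p_{1-a}(m)\qquad\text{for all }a\text{ and }m.$$

The same minimum holds under each of the three population-level separable models in Figure 6 of [7]. Each implies Assumption 5. Conversely, the arms with unequal components do not enter $\rho$, so their counterfactuals can be drawn independently from the conditional laws that the model prescribes.

# 4. A FRAMEWORK FOR PRACTICAL ANALYSIS

An analysis can report Formula 3, or Formula 6, alongside the SIE. A positive value is a guaranteed proportion of individuals with a mediating pathway. If Formula 3 is zero, randomizing the components or the mediator cannot establish such a pathway within the model, because $P$ already determines the law of $(C,A,M(z),Y(z,m))$. Theorem 1 then gives a lower bound on how often isolation must fail for the SIE to arise without mediation.

Consider two hypothetical trials with binary $M$ and $Y$ and no covariates. In both trials and both arms, the outcome risk is $0.2$ at $M=0$ and $0.6$ at $M=1$, so $t_0=t_1=0.4$.

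| Trial | $p_0(1)$ | $p_1(1)$ | SIE | Formula 3 |
|---|---|---|---|---|
| I | 0.30 | 0.60 | 0.12 | 0 |
| II | 0.05 | 0.25 | 0.08 | 0.05 |

Trial I is compatible with no mediation, although at least 12% of individuals would then have to violate isolation. Formula 4 holds strictly there, so the criterion also fails at all nearby distributions. Trial II has the smaller SIE, yet at least 5% of its population has a mediating pathway, whether or not isolation holds.

# 5. DISCUSSION

Chen and Lin [7] established that the SIE can violate the mediation null criterion. Theorem 1 gives the exact worst-case size of the violation and its dependence on individual-level isolation. Theorem 2 identifies every distribution at which it can occur, and shows that neither isolation assumption alone removes any of them. Corollary 1 thereby settles which restrictions on the observed distribution give the SIE a mediational interpretation in this sense. Theorems 3 and 4 extend the characterization to the stricter criteria and to intermediate confounding.

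Several questions remain. Our results concern population distributions, and we have not developed inference for these nonsmooth functionals. Theorems 3 and 4 require finite mediators. Finally, Theorem 1 is sharp over all distributions, but we have not determined the smallest $\rho$ when both $P$ and a bound on $\varepsilon$ are fixed.

# REFERENCES

1. Robins JM, Greenland S. Identifiability and exchangeability for direct and indirect effects. Epidemiology. 1992;3(2):143-55.
2. Pearl J. Direct and indirect effects. Proceedings of the Seventeenth Conference on Uncertainty in Artificial Intelligence; 2001.
3. VanderWeele TJ, Vansteelandt S, Robins JM. Effect decomposition in the presence of an exposure-induced mediator-outcome confounder. Epidemiology. 2014;25(2):300-6.
4. Robins JM, Richardson TS. Alternative graphical causal models and the identification of direct effects. In: Causality and Psychopathology. Oxford University Press; 2010. p. 103-58.
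5. Robins JM, Richardson TS, Shpitser I. An interventionist approach to mediation analysis. In: Probabilistic and Causal Inference: The Works of Judea Pearl. ACM; 2022. p. 713-64.
6. Miles CH. On the causal interpretation of randomised interventional indirect effects. Journal of the Royal Statistical Society Series B. 2023;85(4):1154-72.
7. Chen YL, Lin SH. On relation between separable indirect effect, natural indirect effect, and interventional indirect effect. arXiv:2507.03879; 2025.
8. Yu A, Ge L, Elwert F. When do natural mediation effects differ from their randomized interventional analogues: test and theory. arXiv:2407.02671; 2024.
9. Miles C, Kanki P, Meloni S, Tchetgen Tchetgen E. On partial identification of the natural indirect effect. Journal of Causal Inference. 2017;5(2).
10. Levis AW, Bonvini M. Sharp mediation analysis with recanting witnesses. arXiv:2612.15458; 2026.
11. Tofighi D. The probability of mediated shift: identification, sharp bounds, and their classification for a tie-adjusted mediation estimand. arXiv:2612.23807; 2026.
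12. Kwon S, Roth J. Testing mechanisms. arXiv:2404.11739; 2024.
13. Makur A, Singh J. Doeblin coefficients and related measures. arXiv:2309.08475; 2023.
14. Makarov GD. Estimates for the distribution function of a sum of two random variables when the marginal distributions are fixed. Theory of Probability and Its Applications. 1982;26(4):803-6.
15. Edmonds J. Submodular functions, matroids, and certain polyhedra. In: Combinatorial Structures and Their Applications. Gordon and Breach; 1970. p. 69-87.
16. Shu X, Li A. Unified sharp bounds on probabilities of causation. arXiv:2610.27398; 2026.
17. Didelez V. Defining causal mediation with a longitudinal mediator and a survival outcome. Lifetime Data Analysis. 2019;25(4):593-610.

# SUPPLEMENTARY MATERIAL

We argue conditionally on $C$ and then average. The constructions are measurable in $C$: they are explicit in the densities, except for points chosen in finite-dimensional polytopes, for which we take the lexicographically smallest choice. Drawing from a finite measure means drawing from its normalization. A measure of mass zero is drawn from only with probability zero. In every construction, $A$ is drawn independently of all counterfactuals given $C$.

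## A. Proof of Theorem 1

Write $s=|\text{SIE}|$. Solving a quadratic in $\sqrt s$ shows that $s\le\Phi(\rho,\varepsilon)$ is equivalent to

$$s\le\rho+\varepsilon,\qquad 3s+2\sqrt s\le1+4\rho+2\varepsilon,\qquad 2\sqrt s\le1+\rho.\tag{A1}$$

**Upper bound.** The case $s=0$ is trivial. Replacing outcomes by one minus outcomes if necessary, assume $\text{SIE}=s>0$. Let $B=\{p_1>p_0\}$ and $\delta=p_1(B)-p_0(B)>0$. Define

$$D=\frac1\delta\int Y(1,1,m)(p_1-p_0)(m)\,d\mu,\qquad D'=\frac1\delta\int Y(1,0,m)(p_1-p_0)(m)\,d\mu.$$

Both lie in $[-1,1]$, both have mean $\tau=s/\delta$, and each vanishes when its curve is constant. Let $X_1$, $X_0$, and $X'$ indicate that $M(1,1)$, $M(0,0)$, and $M(1,0)$, respectively, lie in $B$. Assumptions 1 and 2 and Fubini's theorem give

$$E(DX_1)=\tau p_1(B),\qquad E(D'X')=\tau p_0(B).\tag{A2}$$

An individual with $D\ne0$ and $X_1\ne X_0$ has a mediating pathway. Since $\Pr(X_1\ne X_0)\ge\delta$, it follows that $E|D|\le1-\delta+\rho$. With $D_-=(-D)_+$,

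$$0\le2E(D_-)=E|D|-\tau\le1+\rho-\delta-\tau\le1+\rho-2\sqrt s.\tag{A3}$$

This proves the third inequality in (A1).

The same observation gives $E\{D(X_1-X_0)\}\le\rho$. By (A2) and $E(D)=E(D')$,

$$s-\rho\le g:=E(DX_0-D'X')=E\{D'(1-X')-D(1-X_0)\}.$$

Let $V$ be the event that isolation fails. Outside $V$ we have $(D,X_0)=(D',X')$, so both integrands vanish there. Because $X_0$ and $X'$ have the same law,

$$n_i:=\Pr(V,X_0=i)=\Pr(V,X'=i),\qquad n_0+n_1=\varepsilon.$$

The first expression for $g$ gives $g\le2n_1$. The second gives both $g\le2n_0$ and $g\le n_0+E(D_-)$. Therefore $\varepsilon\ge g\ge s-\rho$, and by (A3),

$$\varepsilon\ge\tfrac32g-E(D_-)\ge\tfrac32(s-\rho)-\tfrac12(1+\rho-2\sqrt s).$$

These are the first two inequalities in (A1).

**Sharpness.** If $\Phi(\rho_0,\varepsilon_0)=0$, a model with constant outcomes and Assumption 4 suffices. Otherwise, take any $s>0$ satisfying (A1) at $(\rho_0,\varepsilon_0)$ with the third inequality strict. This includes every $s\in(0,\Phi(\rho_0,\varepsilon_0))$. Put $x=\sqrt s<1$.

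We use binary variables, with $M(a_Y,a_M)=M(a_M)$ and $Y(0,a_M,m)=0$. A curve is written as the pair of its values at $m=0$ and $m=1$.

If $s\le\rho_0$, let $(M(0),M(1))$ equal $(0,1)$ with probability $x$, and equal each of $(0,0)$ and $(1,1)$ with probability $(1-x)/2$. Independently, give both arms with $a_Y=1$ the curve $(0,1)$ with probability $x$ and the curve $(0,0)$ otherwise. Then $\text{SIE}=\rho=s$ and $\varepsilon=0$.

If $s>\rho_0$, put $d=(s-\rho_0)/2>0$ and $e=(1+\rho_0-2x)/2>0$, and use the following population.

| Type | $(M(0),M(1))$ | Curve in arm $(1,1)$ | Mass |
|---|---|---|---|
| 1 | $(1,1)$ | $(0,1)$ | $2d/(1-x)$ |
| 2 | $(0,1)$ | $(0,1)$ | $\rho_0$ |
| 3 | $(0,1)$ | $(0,0)$ | $(x-\rho_0)/2$ |
| 4 | $(0,1)$ | $(1,1)$ | $(x-\rho_0)/2$ |
| 5 | $(0,0)$ | $(1,0)$ | $e$ |
| 6 | $(0,0)$ | $(0,1)$ | $e(1+x)/(1-x)$ |

The masses sum to one because $2d+2e=(1-x)^2$. Positivity holds, $\rho=\rho_0$, and $\Pr\{M(1)=1\}=(x-\rho_0)/(1-x)$. Given either value of $M(1)$, the two coordinates of the curve have means $(1-x)/2$ and $(1+x)/2$. Each coordinate is therefore independent of $M(1)$.

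Let $n=\min(d,e)$. The curve in arm $(1,0)$ equals the curve in arm $(1,1)$, with the following exceptions:

- On mass $d$ of type 1, it is changed to $(1,0)$.
- On mass $n$ of type 5, and on mass $d-n$ of each of types 3 and 4, it is changed to $(0,1)$.

These masses are available, since $d\le(x-\rho_0)/2$. The changes preserve the overall mean of each coordinate. Given $M(0)=1$, that is, within type 1, the new means are $(1-x)/2$ and $(1+x)/2$. Hence each new coordinate is independent of $M(0)$, and Assumptions 1, 2, and 4 hold. Finally, $\text{SIE}=x\cdot x=s$ and

$$\varepsilon=3d-n=\max\left\{s-\rho_0,\ \tfrac12(3s+2\sqrt s-1-4\rho_0)\right\}\le\varepsilon_0.\qquad∎$$

## B. Proof of Theorem 2

**Lemma 1.** *Let $0\le\sigma_a\le p_a$ and $\eta_a=\int(\sigma_a-p_{1-a})_+\,d\mu$. There are variables $M_a\sim p_a$ and indicators $R_a$, for $a=0,1$, such that $\Pr(M_a\in B,R_a=1)=\int_B\sigma_a\,d\mu$ for all $B$ and*

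$$\Pr\{M_0\ne M_1,\ \max(R_0,R_1)=1\}\le\max(\eta_0,\eta_1).$$

*Proof.* We refine the classical maximal coupling. Let $q=\min(p_0,p_1)$ and $\delta=1-\int q\,d\mu$. Since $\sigma_a\le p_a$, we have $(\sigma_a-p_{1-a})_+=(\sigma_a-q)_+$. Thus

$$p_a=(\sigma_a-q)_++\{p_a-\max(\sigma_a,q)\}+q$$

has nonnegative parts of masses $\eta_a$, $\delta-\eta_a$, and $1-\delta$. Use one uniform variable $U$ on $(0,1)$ for both values of $a$.

- If $U\le\eta_a$, draw $M_a$ from the first part and set $R_a=1$.
- If $\eta_a<U\le\delta$, draw $M_a$ from the second part and set $R_a=0$.
- If $U>\delta$, draw a common value $M_0=M_1=m$ from $q$, and set $R_a=1$ with probability $\min\{\sigma_a(m),q(m)\}/q(m)$.

The density of $M_a$ on $\{R_a=1\}$ is $(\sigma_a-q)_++\min(\sigma_a,q)=\sigma_a$. The event in the lemma implies $U\le\max(\eta_0,\eta_1)$. ∎

**Lemma 2.** *Counterfactuals for the arms $(0,0)$ and $(1,1)$ that satisfy Assumptions 1 and 2 can be extended to a model satisfying Assumption 3, and also to a model satisfying Assumption 4.*

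*Proof.* For Assumption 3, set $Y(a,1-a,\cdot)=Y(a,\cdot)$ and draw $M(a,1-a)$ independently from $p_{1-a}$. For Assumption 4, set $M(a,1-a)=M(1-a)$ and $Y(a,1-a,m)=F_a^{-1}(U|m)$, with a new independent uniform $U$. In each new arm, the mediator and the curve are independent and have the required marginal laws. ∎

**Lower bound in (a).** Let $Q$ be a countable dense subset of $\Omega_M$. On the event that $Y(a,\cdot)$ is constant, denote its value by $Z$. For each $m\in Q$ we have $Z=Y(a,m)$ on this event. The law of $(M(a),Z)$ restricted to the event therefore has density at most $p_a(j)f_a(y|m)$. Take the infimum over $Q$, which by continuity is the infimum over $\Omega_M$, and integrate:

$$\Pr\{Y(a,\cdot)\text{ constant},\ M(a)\in B\}\le(1-t_a)p_a(B).$$

Consequently,

$$\rho\ge\Pr\{Y(a,\cdot)\text{ nonconstant},\ M(a)\in B,\ M(1-a)\notin B\}\ge t_ap_a(B)-p_{1-a}(B).$$

Choose $B=\{t_ap_a>p_{1-a}\}$ and maximize over $a$.

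**Attainment in (a).** We use the usual Doeblin decomposition [13]. For any $\theta\in[t_a,1]$, there are probability densities $g$ and $h_m$ with

$$f_a(\cdot|m)=(1-\theta)g+\theta h_m.$$

Indeed, take $g=\inf_mf_a(\cdot|m)/(1-t_a)$ and let $h_m$ be the normalized remainder. A density with weight zero is arbitrary.

Given an indicator $R$ with mean $\theta$ and an independent uniform $U$, define a curve as follows. Its value at $m$ is the $U$-quantile of $g$ if $R=0$, and the $U$-quantile of $h_m$ if $R=1$. This curve has marginal densities $f_a(\cdot|m)$ and is constant when $R=0$.

Apply Lemma 1 with $\sigma_a=t_ap_a$. Then $R_a$ has mean $t_a$ and is independent of $M_a$. Set $M(a)=M_a$, and build $Y(a,\cdot)$ from $R_a$ with $\theta=t_a$ and a new uniform variable. The whole curve is independent of $M(a)$, so Assumptions 1 and 2 hold in both arms. Lemma 1 gives $\rho\le\max(\eta_0,\eta_1)$, which is the lower bound. Lemma 2 completes the model under either isolation assumption.

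**Part (b).** Apply the lower-bound argument to the curve and mediator of arm $(a,b)$, compared with the mediator of arm $(a,1-b)$. This gives $\rho_S\ge\int(t_ap_b-p_{1-b})_+\,d\mu$ for all $a$ and $b$.

For attainment, let $\theta=\max(t_0,t_1)$ and apply Lemma 1 with $\sigma_b=\theta p_b$. Set $M(a,b)=M_b$, and build $Y(a,b,\cdot)$ from $f_a$, $\theta$, and $R_b$. Assumptions 1, 2, and 4 hold. All four curves are constant when $R_0=R_1=0$, so Lemma 1 gives the matching upper bound.

For the constant, use the notation of Supplementary Material A. If $\rho_S=0$, then $DX_1=DX_0$ and $D'(1-X')=D'(1-X_1)$ almost surely. By (A2),

$$\tau p_1(B)\le p_0(B),\qquad\tau\{1-p_0(B)\}\le1-p_1(B).$$

Adding gives $\tau\delta+\tau+\delta\le1$. Hence $s+2\sqrt s\le1$, that is, $s\le3-2\sqrt2$.

In the six-type construction, take $\rho_0=0$ and $s=\varepsilon_0=3-2\sqrt2$. Then $d=e$, so no curve of type 3 or 4 is changed. Thus $\rho_S=0$, and the constant is attained. ∎

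Corollary 1 follows because Formula 3 is zero exactly when Formula 4 holds.

## C. Proof of Theorem 3

For a finite set $\mathcal E$ and $x\in\mathbb R^{\mathcal E}$, write $x(S)=\sum_{k\in S}x_k$. A *rank function* is a nondecreasing submodular set function $r$ with $r(\emptyset)=0$. Its polymatroid is $\mathcal P(r)=\{x\ge0:x(S)\le r(S)\text{ for all }S\}$. The *greedy vector* of an ordering of $\mathcal E$ is the vector with $x(S)=r(S)$ on every initial segment $S$. We use two results of Edmonds [15].

- **(E1)** Every point of $\mathcal P(r)$ is coordinatewise at most some convex combination of greedy vectors.
- **(E2)** For two rank functions, $\max\{x(\mathcal E):x\in\mathcal P(r)\cap\mathcal P(r')\}=\min_T\{r(T)+r'(T^c)\}$.

**Lemma 3.** *Let $\mathcal X\subseteq[0,\infty)^{\mathcal E}$ be convex and closed under decreasing coordinates. Let $r$ be a set function with $x(S)\le r(S)$ for all $x\in\mathcal X$ and all $S$. Suppose that, for each ordering, some $x\in\mathcal X$ gives equality on every initial segment, including the empty one. Then $r$ is a rank function and $\mathcal X=\mathcal P(r)$.*

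*Proof.* Two nested sets are initial segments of one ordering, so $r$ is nondecreasing. Choosing $x$ with equality on $S\cap S'$ and $S\cup S'$ gives

$$r(S\cap S')+r(S\cup S')=x(S)+x(S')\le r(S)+r(S').$$

The set $\mathcal X$ contains all greedy vectors, so (E1) completes the proof. ∎

**Lemma 4.** *Each $r_{a,j}$ is a rank function. Let $N$ be an $\Omega_M$-valued variable and $G$ an event such that $x_k=\Pr(G,N=k)$ defines a point of $\mathcal P(r_{a,j})$. Then one can adjoin variables $Y_k\sim F_a(\cdot|k)$, $k\in\Omega_M$, such that $Y_N\bowtie_aY_j$ on $G$.*

*Proof.* Write $F_k$ for $F_a(\cdot|k)$ and for the corresponding measure, and $f_k$ for its density. We first find, for each $k\ne j$, a measure $\gamma_k$ of mass $x_k$ on $\{(y,y'):y'\bowtie_ay\}$. Its first and second marginals, $\alpha_k$ and $\beta_k$, must satisfy

$$\sum_{k\ne j}\alpha_k\le F_j,\qquad\beta_k\le F_k\quad\text{as measures}.\tag{C1}$$

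*Equality.* Let $\mathcal X$ consist of the vectors $(\int h_k\,d\nu)_k$ with $0\le h_k\le f_k$ and $\sum_kh_k\le f_j$. It is convex, closed under decreasing coordinates, and bounded by $r_{a,j}$. For an ordering $k_1,k_2,\ldots$, the choice

$$h_{k_i}=\min\Big(f_j,\sum_{l\le i}f_{k_l}\Big)-\min\Big(f_j,\sum_{l<i}f_{k_l}\Big)$$

gives equality on all initial segments. By Lemma 3, $r_{a,j}$ is a rank function and $x\in\mathcal X$. Take functions $h_k$ representing $x$, and place $\gamma_k$ on the diagonal with density $h_k$.

*The relation $\ge$.* Put $\phi(u,S)=F_j(u)+\sum_{k\in S}\{1-F_k(u)\}$. For $u\le u'$,

$$\phi(u,S)+\phi(u',S')\ge\phi(u,S\cap S')+\phi(u',S\cup S').$$

The case $u>u'$ is symmetric, so taking infima proves submodularity. Monotonicity and $r_{a,j}(\emptyset)=0$ are immediate.

Let $\bar x=\sum_{k\ne j}x_k\le1$. Let $\alpha$ be the lowest mass $\bar x$ of $F_j$, and let $\beta_k$ be the highest mass $x_k$ of $F_k$, splitting atoms if needed. For any $u$, apply $x(S)\le\phi(u,S)$ to $S=\{k\ne j:x_k>1-F_k(u)\}$. This yields

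$$\alpha((u,\infty))=\{\bar x-F_j(u)\}_+\le\sum_{k\ne j}\min\{x_k,1-F_k(u)\}=\beta((u,\infty)),$$

where $\beta=\sum_{k\ne j}\beta_k$. The measures $\alpha$ and $\beta$ have equal mass, so their quantile coupling $\gamma$ is concentrated on $\{y'\ge y\}$. Set $d\gamma_k=(d\beta_k/d\beta)(y')\,d\gamma$. Then (C1) holds.

*The relation $\le$.* Apply the previous case to $-Y$. This replaces the distribution functions in the stated formula by their left limits, which does not change the infimum over $u$.

To finish, let $G_k=G\cap\{N=k\}$ for $k\ne j$. On $G_k$, draw $(Y_j,Y_k)$ from $\gamma_k$. Outside $G_k$, draw $Y_k$ from $F_k-\beta_k$. Outside $\bigcup_{k\neq j}G_k$, draw $Y_j$ from $F_j-\sum_{k\ne j}\alpha_k$. All marginal laws are correct. The relation holds on each $G_k$ by construction, and trivially when $N=j$. ∎

**Upper bound.** Condition on $M(a)=j$. By Assumptions 1 and 2, each $Y(a,k)$ still has law $F_a(\cdot|k)$. Consider the event that $M(1-a)\in S$ and the relation for arm $a$ holds.

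For equality, $Y(a,j)$ equals some $Y(a,k)$ with $k\in S$. Its density on the event is therefore at most both $f_a(\cdot|j)$ and $\sum_{k\in S}f_a(\cdot|k)$. For $\ge$ and any $u$, either $Y(a,j)\le u$ or $Y(a,k)>u$ for some $k\in S$. The case $\le$ is symmetric. In every case the event has conditional probability at most $r_{a,j}(S)$.

Splitting the event (1) according to whether $(M(1),M(0))\in T$ now bounds its probability by $r_1(T)+r_0(T^c)$.

**Attainment.** By Lemma 4, $r_1$ and $r_0$ are rank functions on $\Omega_M^2$. By (E2), some $x\in\mathcal P(r_1)\cap\mathcal P(r_0)$ has total mass $\kappa=\min_T\{r_1(T)+r_0(T^c)\}$. Its row sums are at most $p_1(j)$, and its column sums are at most $p_0(k)$.

On an event $G$ of probability $\kappa$, draw $(M(1),M(0))$ from $x$. Outside $G$, draw the two mediators independently from the unused row and column masses. Then $M(a)\sim p_a$.

For each $a$ and $j$, apply Lemma 4 conditionally on $M(a)=j$, with $N=M(1-a)$, to define $Y(a,\cdot)$. The conditional law of $Y(a,k)$ is $F_a(\cdot|k)$ for every $j$, so Assumptions 1 and 2 hold in both arms. Both relations in (1) hold on $G$. Lemma 2 completes the model. ∎

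## D. Proof of Theorem 4

Fix $a$. A *system at* $h$ is a family of variables $W(h')$, for $h'$ equal to or extending $h$, that have the observed conditional laws and are mutually independent along each complete history. Its *natural trajectory* $N$ consists of the mediator values in $h$, followed by those obtained without further intervention.

Call a realization *flat with value $y$* if every setting of the remaining mediators gives outcome $y$. At a complete history, every realization is flat with value $W(h)$. Before a confounder, a realization is flat exactly when the subsystem selected by $W(h)$ is flat. Before a mediator, it is flat exactly when all the subsystems at $hj$ are flat with the same value.

**Step 1: a bound for all systems.** We claim that, for every $S$ and every Borel set $H$,

$$\Pr(\text{flat with value in }H,\ N\in S)\le\int_Hv_h^S\,d\nu.\tag{D1}$$

The recursion shows that $v^S_h$ is nondecreasing in $S$ and equals $w_h$ when $S$ contains all trajectories. We prove (D1) by backward induction. It is immediate at complete histories.

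Conditionally on $W(h)=j$, the subsystem at any $hk$ is again a system, because $W(h)$ is independent of the variables along each continuation. Before a confounder, apply the induction hypothesis at $hj$ and average over $j$.

Before a mediator, the event in (D1) implies the corresponding event at $hj$. It also implies flatness with the same value at every $hk$. Its conditional density in $y$ is therefore at most $\min(v^S_{hj},\min_kw_{hk})$. Averaging over $j$ proves (D1).

Applying (D1) at the empty history gives

$$\rho\ge\Pr\{M(a)\in S,\ M(1-a)\notin S,\ Y(a,\cdot)\text{ nonconstant}\}\ge p_a(S)-p_{1-a}(S)-b_a(S).$$

**Step 2: simultaneous equality on a chain.** Order the trajectories, and let $S_i$ consist of the first $i$. We construct a system with a *marked* event, contained in the flat event, such that

$$\Pr(\text{marked with value in }H,\ N\in S_i)=\int_Hv_h^{S_i}\,d\nu\qquad\text{for all }i\text{ and }H.\tag{D2}$$

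At a complete history, mark every realization. Before a confounder, take the subsystems already constructed and $W(h)$ to be independent, and use the mark of the selected subsystem.

Before a mediator, first thin the marks of each subsystem at $hj$. Retain a mark with value $y$ and the $i$th natural trajectory with probability

$$\frac{\min\{v_{hj}^{S_i}(y),w_h(y)\}-\min\{v_{hj}^{S_{i-1}}(y),w_h(y)\}}{v_{hj}^{S_i}(y)-v_{hj}^{S_{i-1}}(y)}\in[0,1],$$

where $0/0=0$. The retained density on $\{N\in S_i\}$ is then $\min(v_{hj}^{S_i},w_h)$, and the total retained density is $w_h$.

Let $Z_j$ be the flat value of that subsystem if it remains marked, and a symbol $*$ otherwise. All the $Z_j$ have the same law. Draw one $Z$ from this law, and draw each subsystem from its conditional law given $Z_j=Z$. Draw $W(h)$ independently, and mark the realization when $Z\ne*$. Each subsystem keeps its law, marked realizations are flat, and (D2) follows by averaging over $W(h)$.

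**Step 3: joining the arms.** Let $\mathcal X_a$ be the set of vectors $x(m)=\Pr(\text{marked},N=m)$ obtained from systems at the empty history with any marked subevent of the flat event. Thinning shows that $\mathcal X_a$ is closed under decreasing coordinates. It is also convex: all systems have the same product law along each complete history, so a mixture of systems is a system. By (D1), (D2), and Lemma 3, $b_a$ is a rank function and $\mathcal X_a=\mathcal P(b_a)$.

Let $d_a=(p_a-p_{1-a})_+$. Apply (E2) to $b_a$ and the additive rank function $d_a$. This gives $x_a\in\mathcal X_a$ with $x_a\le d_a$ and

$$\sum_m\{d_a(m)-x_a(m)\}=\max_S\{d_a(S)-b_a(S)\}=\max_S\{p_a(S)-p_{1-a}(S)-b_a(S)\}.$$

The last equality holds because $b_a$ is nondecreasing, so both maxima can be restricted to $S\subseteq\{p_a>p_{1-a}\}$.

Apply Lemma 1 with $\sigma_a=p_a-x_a$, for which $(\sigma_a-p_{1-a})_+=d_a-x_a$. It supplies a trajectory and an indicator $R_a$ for each arm. Draw the system realizing $x_a$ from its conditional law given that $N$ equals this trajectory and that the indicator of being unmarked equals $R_a$.

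Each arm then has the law of its system, so Assumption 5 holds and the observed distribution is $P$. The curve $Y(a,\cdot)$ is constant whenever $R_a=0$. Hence $\rho\le\max_a\sum_m\{d_a(m)-x_a(m)\}$, which matches the bound in Step 1. ∎
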